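\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[nohead]{geometry}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{;}{a}{}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}
\title{Locating equilibrium prices from excess demand in large matching markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How many observations of aggregate excess demand are needed to come within
$\eps$ of an exact equilibrium price when the distribution of preferences is
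unknown? For general convex potentials, no finite number suffices. We show that
the potentials arising in constrained optimal transport with finitely many
alternatives are different. If excess demand is rounded to one of finitely many
directions, t\^atonnement converges geometrically, at a rate that depends only on
the constraint matrix. In a large market with $n$ indivisible goods, arbitrary
real valuations, and an equilibrium price in $[-1,1]^n$, the optimal number of
observations for a deterministic rule is of exact order
$n\log(1/\eps)+n^2\log n$. The upper bound also applies to locating a core
utility profile in a matching market with couples.
\end{abstract}

\section{Introduction}

Duality turns the search for equilibrium in a quasilinear market into convex
minimization. \citet{Yokote2026} carries out this reduction for a continuum of
agents who are assigned to finitely many alternatives under linear constraints.
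In the market for indivisible goods of \citet{AWW2013}, he shows that equilibrium
prices are the minimizers of a convex potential, and he deduces that
t\^atonnement approaches them even when goods are complements.

That result gives no date by which prices are close to equilibrium. The usual
bounds for subgradient and cutting-plane methods do not give one either, because
they control the value of the potential, which may be almost constant along a
long valley. For example, if nearly all buyers treat two goods as perfect
complements, the division of the price between the goods is decided by the
remaining buyers, however few they are. It is therefore natural to ask whether
the number of rounds needed to locate an equilibrium price can be bounded without
any knowledge of the population.

We show that it can, and we determine the optimal bound. Our first theorem
concerns a small modification of t\^atonnement. The auctioneer rounds the
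excess-demand vector to one of finitely many directions, fixed in advance, and
takes geometrically decreasing steps. The distance to the set of dual optimizers
then obeys a geometric bound whose ratio is the same for all type distributions,
surplus functions, and supplies. With two indivisible goods, the ratio is
$\cos(\pi/8)<0.924$. Our second theorem gives a rule with memory whose number of
rounds is polynomial in the number of constraints. Neither theorem assumes a
density, integer valuations, or uniqueness of equilibrium.

Both theorems come from an exchange inequality for the potential. An agent who
switches alternatives changes her use of resources by one of finitely many
vectors. As a result, the path from any price to an optimizer splits into moves
along finitely many possible directions, none of which raises the potential when
made alone. The sign of excess demand along such a direction is then informative
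regardless of its magnitude.

We apply the theorems to the two markets studied by \citet{Yokote2026}. For $n$
indivisible goods and prices of size at most $R$, accuracy $\eps$ can be reached
in
\[
O\bigl(n\log(R/\eps)+n^2\log n\bigr)
\]
rounds. Our third theorem shows that both terms are necessary for deterministic
rules, even if no buyer is ever indifferent at a posted price. For matching with
couples, the same upper bound locates a utility profile in the core, uniformly
over the types of couples.

\subsection*{Related literature}

The closest work is that of \citet{PLW2020}, who compute Walrasian prices from
aggregate demand in finite markets with integer valuations. They use
$O(n^2\log(SMn))$ queries, where $S$ bounds the supplies and $M$ bounds the
valuations; \citet{JLSW2020} improve the running time. These algorithms pass from
an accurate value to an accurate price by using integrality. Similarly,
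\citet{Jiang2022} minimizes a convex function exactly when its minimizers form a
rational polyhedron of bounded complexity. With real valuations, the minimizers
have no such arithmetic structure. Other convergence results depend on the
instance. \citet{KMT2019} obtain linear convergence of a damped Newton method for
semi-discrete transport under regularity and connectedness assumptions on the
source measure. \citet{FGLT2026} bound the distance of decentralized price
dynamics from the minimizers of a potential in finite trading networks, with
constants that depend on the market. We know of no earlier bound on the price
error that is uniform over populations with arbitrary real valuations, and of no
matching lower bound.

Several of our tools are borrowed. Sign-compatible decompositions and the
resulting proximity arguments come from integer programming
\citep{Graver1975,CGST1986}. \citet{HS1990} use them to approximate the optimal
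solutions of explicitly given separable convex programs, and our exchange
inequality has a counterpart for separable functions in \citet{MSW2004}. Our
potential need not be separable and is observed only through subgradients. Finite
sets of price directions also underlie auctions for substitutes and for
unimodular demand types \citep{Murota2003,Ausubel2006,FY2025}; see
\citet{BK2019} for the geometry of demand changes. Replacing a vector by one with
the same signs on a finite test set is an idea of \citet{FT1987}, and our step
sizes are those of \citet{Goffin1977}. The rule with memory adapts the
lattice-based dimension reduction of \citet{GLS1988} and \citet{Jiang2022}, and
uses the accuracy certificates of \citet{NOR2010} in place of function values.
The lower bound is an adversary argument in the tradition of \citet{NY1983}. It
uses the ill-conditioned matrices of \citet{AlonVu1997} and an alternating sum of
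the kind introduced by \citet{BM1960}.

Section~\ref{sec:main} states the two general theorems.
Section~\ref{sec:app} contains the applications and the lower bound, and
Section~\ref{sec:conclude} discusses limitations. Sections~\ref{sec:upper}
and~\ref{sec:lower} contain the proofs of the theorems.

\section{Locating dual optimizers}\label{sec:main}

We use the model of \citet{Yokote2026}, with the equality and inequality
constraints collected in one system. Let $T$ be a compact set of types in a
Euclidean space, $\tau$ a Borel probability measure on $T$, $X$ a nonempty finite
set, and $\Phi:T\times X\to\R$ a continuous surplus function. Alternative $x$
uses the resource vector $c_x\in\R^n$, where $n\ge1$. Fix $s\in\R^n$ and
$I\subseteq\{1,\dots,n\}$. The primal problem maximizes $\int\Phi\,d\pi$ over
measures $\pi$ on $T\times X$ with $T$-marginal $\tau$, subject to
\[
\Bigl(\int c_x\,d\pi\Bigr)_j\le s_j\quad(j\in I),\qquad
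\Bigl(\int c_x\,d\pi\Bigr)_j= s_j\quad(j\notin I).
\]
We assume that it is feasible, and we call $(T,\tau,\Phi)$ a \textbf{market}.
Put $\K:=\{p\in\R^n:p_j\ge0\text{ for }j\in I\}$ and
\[
u_p(t):=\max_{x\in X}\{\Phi(t,x)-c_x\cdot p\},\qquad
F(p):=\int_Tu_p\,d\tau+s\cdot p.
\]
By Theorem~1 and Lemma~1 of \citet{Yokote2026}, the set $P^*$ of minimizers of
$F$ on $\K$ is nonempty, and $(u_p,p)$ solves the dual problem for each
$p\in P^*$. The proof of that theorem also shows that $P^*$ meets a box whose
size depends only on the constraints and on $\max|\Phi|$. We write $\dist_2$ and
$\dist_\infty$ for distance in the Euclidean and supremum norms.

Let $D(p,t)$ be the set of maximizers in the definition of $u_p(t)$. An
\textbf{excess demand} at $p$ is a vector $e=\int c_x\,d\pi-s$, where $\pi$ has
$T$-marginal $\tau$ and $x\in D(p,t)$ for $\pi$-a.e.\ $(t,x)$. Ties may thus be
broken in any way. Since $u_q(t)\ge u_p(t)-c_x\cdot(q-p)$ for $x\in D(p,t)$,
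\begin{equation}\label{eq:subgrad}
e\cdot(q-p)\ge F(p)-F(q)\qquad\text{for every }q\in\R^n.
\end{equation}

Let $\chi_1,\dots,\chi_n$ be the coordinate vectors, and define
\[
V:=\{c_x-c_{x'}:x,x'\in X\}\cup\{\chi_1,\dots,\chi_n\}.
\]
A \textbf{test direction} is a nonzero vector orthogonal to $n-1$ linearly
independent members of $V$. The test directions lie on finitely many lines, which
include the coordinate axes. Call $e,e'\in\R^n$ equivalent if $e\cdot z$ and
$e'\cdot z$ have the same sign (positive, negative, or zero) for every test
direction $z$. There are finitely many equivalence classes. One is $\{0\}$, and
each is closed under positive scaling.

\begin{definition}
Fix a representative of Euclidean length one in every class other than $\{0\}$.
The \textbf{rounding} $\rho(e)$ is the representative of the class of $e$, with
$\rho(0):=0$. Let $\kappa$ be the smallest positive value of $\rho(e)\cdot z$
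over $e\in\R^n$ and test directions $z$ of length one, or $1/\sqrt2$ if that is
smaller.
\end{definition}

Only finitely many values occur, so $\kappa>0$. Both $\rho$ and $\kappa$ are
constructed from $(c_x)_{x\in X}$ alone.

\begin{theorem}\label{thm:round}
In every market, the following statements hold.
\begin{enumerate}
\item[\textup{(i)}] If $e$ is an excess demand at $p\in\K$, then
\[
\rho(e)\cdot(p^*-p)\ge\kappa\dist_2(p,P^*)\qquad\text{for every }p^*\in P^*.
\]
\item[\textup{(ii)}] Let $p^0\in\K$ satisfy $\dist_2(p^0,P^*)\le R$. Let $e^k$ be
any excess demand at $p^k$, and let $p^{k+1}$ be the Euclidean projection onto
$\K$ of
\[
p^k+\kappa R(1-\kappa^2)^{k/2}\rho(e^k).
\]
Then $\dist_2(p^k,P^*)\le R(1-\kappa^2)^{k/2}$ for every $k$, and $p^k$ converges
to a point of $P^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Section~\ref{sec:step1}.
\end{proof}

The constant $\kappa$ may be very small when $n$ is large. To obtain a good
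dependence on $n$, we let the auctioneer use past observations.

\begin{definition}
A \textbf{rule} posts a price in $\K$ in each round, observes an excess demand at
that price, and eventually stops and announces a price $\hat p$. Its decisions
are deterministic functions of the observations and of the constraints; it does
not know the market. The rule is \textbf{$(R,\eps)$-accurate} if
$\dist_\infty(\hat p,P^*)\le\eps$ in every market with
$P^*\cap[-R,R]^n\ne\emptyset$, however ties are broken.
\end{definition}

\begin{theorem}\label{thm:rounds}
Suppose that $c_x\in\Z^n$ for every $x$. Let $\Delta\ge1$ bound the absolute
values of the minors of order $n-1$ of the matrix whose rows are the members of
$V$. For $0<\eps\le R$, there is an $(R,\eps)$-accurate rule that uses at most
\[
C\bigl(n\log(R\Delta/\eps)+n^2\log(2n)\bigr)
\]
rounds, where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
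See Sections~\ref{sec:step2}--\ref{sec:step4}.
\end{proof}

Apart from convexity, the only property of $F$ that these theorems use is the
following exchange inequality.

\begin{lemma}\label{lem:exchange}
Let $p\in\K$ and $p^*\in P^*$. Then $p^*-p=z^1+\dots+z^r$ for some $0\le r\le n$
and test directions $z^j$ with the following property. For every
$y=\sum_j\beta_jz^j$ with all $\beta_j\in[0,1]$, each coordinate of $p+y$ and of
$p^*-y$ lies between the corresponding coordinates of $p$ and $p^*$, and
\begin{equation}\label{eq:exchange}
F(p)-F(p+y)\ \ge\ F(p^*-y)-F(p^*)\ \ge\ 0.
\end{equation}
\end{lemma}

\begin{proof}
For each $v\in V$, choose $\sigma_v\in\{-1,1\}$ with
$\sigma_vv\cdot(p^*-p)\ge0$. The polyhedral cone
$\{z:\sigma_vv\cdot z\ge0\text{ for all }v\in V\}$ is pointed, because $V$ spans
$\R^n$. It is therefore generated by its extreme rays, on each of which $n-1$
linearly independent constraints bind. By Carath\'eodory's theorem, $p^*-p$ is a
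sum of at most $n$ test directions in this cone.

Take $y$ as in the statement and put $y':=p^*-p-y$. Both vectors lie in the cone,
so $(v\cdot y)(v\cdot y')\ge0$ for every $v\in V$. The choice $v=\chi_j$ gives
the assertion about coordinates. In particular $p^*-y\in\K$, which gives the
second inequality in \eqref{eq:exchange}.

Fix $t$, choose $x\in D(p+y,t)$ and $x'\in D(p+y',t)$, and put $v:=c_x-c_{x'}$.
We bound $u_{p^*}(t)+u_p(t)$ from below in two ways: by using $x$ at $p^*$ and
$x'$ at $p$, and by using $x'$ at $p^*$ and $x$ at $p$. This yields
\[
u_{p^*}(t)+u_p(t)-u_{p+y}(t)-u_{p+y'}(t)\ge\max\{-v\cdot y',\,v\cdot y\}\ge0.
\]
Integrate over $t$. The linear terms of $F$ cancel and $p+y'=p^*-y$, so the first
inequality in \eqref{eq:exchange} follows.
\end{proof}

\begin{remark}\label{rem:divisible}
The number of rounds cannot be bounded in terms of $n$, $|X|$, and $R/\eps$
alone. Let $0<\delta<1$, $I=\emptyset$, $X=\{0,1,2\}$, and
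\[
c_0=(0,0),\quad c_1=(1,0),\quad c_2=(1,\delta),\quad s=(c_1+c_2)/4.
\]
Type $i\in\{1,2\}$ has mass $1/2$. It values alternative $0$ at zero, alternative
$i$ at $\eta_i\in(0,1)$, and the other alternative at $-3$. If
$|\eta_2-\eta_1|\le\delta$, the unique optimizer is
$p^*=(\eta_1,(\eta_2-\eta_1)/\delta)$. Break ties by a fixed order. An
observation then depends only on the position of each $\eta_i$ relative to one
threshold determined by the posted price. Hence, for any rule and any $k$, there
is an open interval $J$ of length $3^{-k}$ such that all
$(\eta_1,\eta_2)\in J^2$ generate the same first $k$ observations. If
$3^{-k}>\delta$, both $p_2^*=1$ and $p^*_2=-1$ remain possible. A
$(1,1/2)$-accurate rule thus needs at least $\log_3(1/\delta)$ rounds. In
particular, there is no uniform bound for general convex potentials in two
variables.
\end{remark}

\section{Applications}\label{sec:app}

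\subsection{Markets with indivisible goods}

Let $X=\{0,1\}^n$, $c_x=x$, $I=\emptyset$, and $s\in(0,1)^n$. A type is a
valuation $t\in\R^X$ with $t_{\mathbf 0}=0$, and $\Phi(t,x)=t_x$. By Theorem~2 of
\citet{Yokote2026}, $P^*$ is the set of competitive-equilibrium prices, and every
equilibrium price supports every equilibrium allocation.

For two goods, the rounding is easy to describe. The test directions lie on the
two axes and the two diagonals, which divide the plane into eight sectors. If
excess demand lies on one of these lines, its direction is kept. Otherwise it is
replaced by the bisector of its sector. Then $\kappa=\sin(\pi/8)$, and
Theorem~\ref{thm:round} gives
\[
\dist_2(p^k,P^*)\le R\cos^k(\pi/8)
\]
in every two-good market. Without rounding, there is no such guarantee.

\begin{proposition}\label{prop:slow}
Let $n=2$, $s=(1/2,1/2)$, and $L\ge1$. There are a market with valuations in
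$[0,2]$ and a way of breaking ties with the following property. If $p^0=0$ and
$p^{k+1}=p^k+\alpha_ke^k$, with arbitrary scalars $\alpha_k$, then
$\dist_\infty(p^k,P^*)\ge1/8$ whenever
$\sum_{i<k}\|p^{i+1}-p^i\|_\infty\le L$.
\end{proposition}

\begin{proof}
Put $\delta:=1/(16L)$. A mass $1-\delta$ of buyers values good~1, good~2, and the
pair at $0$, $0$, and $1$, and breaks ties in favor of the pair. The other buyers
have values $2$, $3/2$, and $2$. At the price $(3/4,1/4)$, the market clears if
the first group splits equally between the pair and nothing and the second splits
equally between the single goods. No other price supports this allocation, so
$P^*=\{(3/4,1/4)\}$.

If $|p_1-p_2|<1$, the first group strictly prefers the pair or nothing to either
single good. Hence $e=\pm\frac{1-\delta}2(1,1)+\delta(d-s)$ for some
$d\in[0,1]^2$, so that $|e_1-e_2|\le\delta$ and $\|e\|_\infty\ge1/4$. A move
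along $e$ changes $p_1-p_2$ by at most $4\delta$ times its length. By induction,
$|p_1^k-p_2^k|\le1/4$ as long as the total length is at most $L$. At equilibrium
the difference is $1/2$.
\end{proof}

Thus no predetermined step sizes give ordinary t\^atonnement a uniform rate, even
if excess demand is normalized to unit length. We next determine the best that
any rule can do.

\begin{theorem}\label{thm:tight}
There are absolute constants $c,C,n_0>0$ such that the following holds for
$n\ge n_0$, $s\in(0,1)^n$, and $0<\eps\le R/2$. The smallest worst-case number of
rounds $N^*$ of an $(R,\eps)$-accurate rule for $n$ indivisible goods satisfies
\[
c\bigl(n\log(R/\eps)+n^2\log n\bigr)\le N^*\le
C\bigl(n\log(R/\eps)+n^2\log n\bigr).
\]
The lower bound holds even if the rule must succeed only in markets with finitely
many types, each of which demands a unique bundle at every price posted.
\end{theorem}

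\begin{proof}
Since $V\subseteq\{-1,0,1\}^n$, Hadamard's inequality allows $\Delta=n^{n/2}$ in
Theorem~\ref{thm:rounds}. This gives the upper bound. For the lower bound, see
Section~\ref{sec:lower}.
\end{proof}

For comparison, cutting-plane methods find a price with $F(p)\le\min F+\eps$ in
$O(n\log(nR/\eps))$ rounds \citep{PLW2020}. At a fixed relative accuracy,
locating an equilibrium price therefore takes on the order of $n$ times as many
rounds as these methods need to nearly minimize the potential.

\subsection{Matching markets with couples}

Let $H$ be a set of $n$ hospitals with capacities $s\in\R^H_+$, and let
$X=(H\cup\{\varnothing\})^2$. The vector $c_x\in\{0,1,2\}^H$ counts the positions
that assignment $x$ fills, all constraints are inequalities, and
$\Phi(t,(\varnothing,\varnothing))=0$. Theorem~3 of \citet{Yokote2026} shows that
every $p^*\in P^*$ defines a utility profile in the core, in which a type-$t$
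couple receives $u_{p^*}(t)$ and hospital $h$ receives $s_hp_h^*$.

\begin{proposition}
Suppose that $|\Phi|\le M$, and let $0<\eps\le M$. After
$O(n\log(M/\eps)+n^2\log(2n))$ observations of the demand for positions, a rule
can announce $\hat p$ such that some core utility profile $(u^*,v^*)$ satisfies
\[
\sup_{t\in T}|u_{\hat p}(t)-u^*(t)|\le2\eps
\quad\text{and}\quad
|s_h\hat p_h-v_h^*|\le s_h\eps\quad(h\in H).
\]
\end{proposition}

\begin{proof}
If $p\ge0$ and $p_h\ge M$, no assignment using $h$ is better than remaining
unmatched. Lowering $p_h$ to $M$ therefore leaves $u_p$ unchanged and does not
raise $F$. Thus $P^*$ meets $[0,M]^n$. Members of $V$ have Euclidean length at
most $\sqrt8$, so Theorem~\ref{thm:rounds} applies with $R=M$ and
$\Delta=8^{n/2}$. Take the core profile defined by a point $p^*\in P^*$ with
$\|\hat p-p^*\|_\infty\le\eps$, and use $\|c_x\|_1\le2$.
\end{proof}

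\section{Concluding remarks}\label{sec:conclude}

When the set of alternatives is finite, the time needed to locate equilibrium
prices can be bounded from the constraints alone. Rounding gives t\^atonnement a
uniform geometric rate, and a rule with memory attains the optimal number of
rounds for indivisible goods. The results also cover classical semi-discrete
transport with an arbitrary source measure on $T$, by taking $c_x=\chi_x$.

Exact observation of excess demand is essential. In the market of
Proposition~\ref{prop:slow}, an error of size $\delta$ can conceal the buyers who
determine the difference between the two prices. In addition,
Theorem~\ref{thm:rounds} counts observations and does not bound the auctioneer's
computing time, and the lower bound uses valuations that need not be monotone. We
do not know whether randomized rules can improve on the order in
Theorem~\ref{thm:tight}.

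\section{Proof of Theorems \ref{thm:round} and \ref{thm:rounds}}
\label{sec:upper}

The argument has four steps.
\begin{itemize}
\item Step 1: Theorem~\ref{thm:round} follows from the exchange inequality
(Section~\ref{sec:step1}).
\item Step 2: A price that is optimal on a fine grid through itself is close to
$P^*$ (Section~\ref{sec:step2}).
\item Step 3: There is a rule that finds such a price (Section~\ref{sec:step3}).
\item Step 4: This rule uses few rounds (Section~\ref{sec:step4}).
\end{itemize}
The grid is allowed to move with the price. This is why we need neither solve an
integer program nor assume that $P^*$ contains a lattice point.

\subsection{Proof of Theorem \ref{thm:round}}\label{sec:step1}

Write $p^*-p=\sum_jz^j$ as in Lemma~\ref{lem:exchange}. By \eqref{eq:subgrad} and
\eqref{eq:exchange}, every $y$ considered in that lemma satisfies
\[
e\cdot y\ge F(p^*-y)-F(p^*)\ge0.
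\]
In particular, $e\cdot z^j\ge0$ for all $j$. Let $J:=\{j:e\cdot z^j>0\}$ and
$y:=\sum_{j\notin J}z^j$. Then $e\cdot y=0$, so
$p^*-y=p+\sum_{j\in J}z^j$ belongs to $P^*$. Rounding preserves signs on test
directions, and hence
\[
\rho(e)\cdot(p^*-p)=\sum_{j\in J}\rho(e)\cdot z^j
\ge\kappa\sum_{j\in J}\|z^j\|_2\ge\kappa\dist_2(p,P^*).
\]
This proves (i).

For (ii), put $d_k:=\dist_2(p^k,P^*)$ and $R_k:=R(1-\kappa^2)^{k/2}$, and suppose
that $d_k\le R_k$. Apply (i) to the point of $P^*$ nearest to $p^k$. Projection
onto $\K$ does not increase the distance to that point, so
\[
d_{k+1}^2\le d_k^2-2\kappa^2R_kd_k+\kappa^2R_k^2.
\]
The right-hand side is convex in $d_k$. Its values at $d_k=0$ and $d_k=R_k$ are
$\kappa^2R_k^2$ and $(1-\kappa^2)R_k^2$. Since $\kappa^2\le1/2$, we obtain
$d_{k+1}\le R_{k+1}$. Finally, the step lengths are summable, so $p^k$ converges,
and its limit lies in the closed set $P^*$.\qed

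\subsection{Reduction to grid optimality}\label{sec:step2}

Under the assumptions of Theorem~\ref{thm:rounds}, set
\[
Q_0:=\K\cap[-R,R]^n,\qquad h:=\frac{\eps}{n\Delta},\qquad\Lambda:=h\Z^n.
\]
Call $p\in Q_0$ \textbf{grid optimal} if it minimizes $F$ on
$Q_0\cap(p+\Lambda)$.

\begin{claim}\label{cl:prox}
If $P^*\cap Q_0\ne\emptyset$ and $p$ is grid optimal, then
$\dist_\infty(p,P^*)\le\eps$.
\end{claim}

\begin{proof}
Let $p^*$ be a point of $P^*\cap Q_0$ nearest to $p$ in the $\ell^1$ norm, and
suppose that $\|p^*-p\|_\infty>\eps$. Some $z^j$ in Lemma~\ref{lem:exchange} then
has $\|z^j\|_\infty>h\Delta$. By Cramer's rule, $z^j=\alpha w$ with $\alpha>0$,
$w\in\Z^n$, and $\|w\|_\infty\le\Delta$. Thus $\alpha>h$, and the lemma applies
to $y:=hw\in\Lambda\setminus\{0\}$. Its assertion about coordinates shows that
$p+y$ and $p^*-y$ lie in $Q_0$, and that $p^*-y$ is strictly nearer to $p$ than
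$p^*$ is. Therefore $F(p^*-y)>F(p^*)$. By \eqref{eq:exchange}, $F(p+y)<F(p)$,
which contradicts grid optimality.
\end{proof}

\subsection{Construction of the rule}\label{sec:step3}

The rule works in stages. A stage begins with a polytope $Q\subseteq Q_0$ of some
dimension $d$, a point $\bar p\in Q$, and a number $\mu\in[0,\infty]$ such that:
\begin{enumerate}
\item[(a)] $F(\bar p)\le\min_QF+\mu$;
\item[(b)] if $p\in Q$, $p'\in Q_0\cap(p+\Lambda)$, and
$F(p')\le F(p)\le\min_QF+d\mu$, then $p'\in Q$.
\end{enumerate}
Initially, $Q=Q_0$, $\bar p=0$, and $\mu=\infty$. In all later stages $\mu$ is
finite. By (b), every minimizer of $F$ on $Q$ is grid optimal. In particular, if
$d=0$, the rule announces $\bar p$.

Suppose that $d\ge1$. Let $U$ be the linear span of $Q-Q$, and put $K_0:=Q$. In
round $i=1,2,\dots$ of the stage, post the centroid $p^i$ of $K_{i-1}$ and
observe $e^i$. If $e^i$ is orthogonal to $U$, then $p^i$ minimizes $F$ on $Q$ by
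\eqref{eq:subgrad}, and the rule announces $p^i$. Otherwise, put
\[
K_i:=\{q\in K_{i-1}:e^i\cdot(q-p^i)\ge0\},
\]
which is again a polytope of dimension $d$. The stage ends at the first $r\ge1$
for which
\[
U':=\operatorname{span}\bigl(\Lambda\cap(n+1)(K_r-K_r)\bigr)
\]
is a proper subspace of $U$. Section~\ref{sec:step4} shows that no stage lasts
forever.

At the end of the stage, define
\[
\nu:=\max_{q\in Q}\min_{1\le i\le r}e^i\cdot(q-p^i)\ge0,
\]
and let $q^\circ$ attain the maximum. By the minimax theorem, there is a
probability vector $(\lambda_i)$ with
$\sum_i\lambda_ie^i\cdot(q-p^i)\le\nu$ for all $q\in Q$. Put
\[
\tilde p:=\sum_i\lambda_ip^i,\qquad \widehat K:=(n+1)K_r-nq^\circ.
\]
All these objects can be computed from the observations, without values of $F$.

\begin{claim}\label{cl:cert}
We have $F(\tilde p)\le\min_QF+\nu$. Moreover, every $q\in Q$ with
$F(q)\le\min_QF+n\nu$ belongs to $\widehat K$.
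\end{claim}

\begin{proof}
For $q\in Q$, convexity and \eqref{eq:subgrad} give
\[
F(\tilde p)-F(q)\le\sum_i\lambda_i\bigl(F(p^i)-F(q)\bigr)
\le\sum_i\lambda_ie^i\cdot(q-p^i)\le\nu.
\]
If $F(q)\le\min_QF+n\nu$, then \eqref{eq:subgrad} gives
$e^i\cdot(q-p^i)\ge-n\nu$ for every $i$. Since $e^i\cdot(q^\circ-p^i)\ge\nu$, the
point $(q+nq^\circ)/(n+1)$ lies in $K_r$.
\end{proof}

Let $\mu':=\min\{\mu,\nu\}$. Put $\bar p':=\tilde p$ if $\nu<\mu$, and
$\bar p':=\bar p$ otherwise. The next stage begins with $\bar p'$, $\mu'$, and
\[
Q':=Q\cap\widehat K\cap(\bar p'+U').
\]

\begin{claim}
We have $\bar p'\in Q'$ and $\dim Q'\le d-1$, and $(Q',\bar p',\mu')$ satisfies
\textup{(a)} and \textup{(b)}.
\end{claim}

\begin{proof}
By (a) and Claim~\ref{cl:cert}, $F(\bar p')\le\min_QF+\mu'$. Since $\mu'\le\nu$,
the same claim gives $\bar p'\in\widehat K$, so $\bar p'\in Q'$. Also
$\dim Q'\le\dim U'\le d-1$. Property (a) follows from $\min_QF\le\min_{Q'}F$.

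For (b), let $p\in Q'$ and $p'\in Q_0\cap(p+\Lambda)$ satisfy
$F(p')\le F(p)\le\min_{Q'}F+(\dim Q')\mu'$. Since $\min_{Q'}F\le F(\bar p')$,
\[
F(p')\le F(p)\le{\min}_QF+d\mu'.
\]
Because $\mu'\le\mu$, property (b) for $Q$ gives $p'\in Q$. Because
$d\mu'\le n\nu$, Claim~\ref{cl:cert} then gives $p'\in\widehat K$. Hence
$p'-p\in\Lambda\cap(\widehat K-\widehat K)\subseteq U'$, and $p'\in Q'$.
\end{proof}

Thus prices are posted in at most $n$ stages, and the announced price is grid
optimal.

\subsection{The number of rounds}\label{sec:step4}

We use three classical facts about a convex body $K\subseteq\R^d$.
\begin{itemize}
\item Each side of a hyperplane through the centroid of $K$ contains at least the
fraction $(d/(d+1))^d>1/3$ of its volume \citep{Grunbaum1960}.
\item $\vol(K-K)\le\binom{2d}d\vol K\le4^d\vol K$ \citep{RS1957}.
\item If $K\cap\Z^d$ affinely spans $\R^d$, then $|K\cap\Z^d|\le d!\vol K+d$
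\citep{Blichfeldt1921}. In that case $K$ contains a lattice simplex, so
$d!\vol K\ge1$ and $|K\cap\Z^d|\le(d+1)!\vol K$.
\end{itemize}
For a nonempty polytope $K$, define
$\N(K):=|\Lambda\cap(n+1)(K-K)|\ge1$.

\begin{claim}\label{cl:count}
If a stage reaches its $r$th round, then
\[
\N(K_{r-1})\le(n+1)!\,4^n(2/3)^{r-1}\N(Q).
\]
If it ends in that round and produces $Q'$, then
$\N(Q')\le(4n+5)^n\N(K_{r-1})$.
\end{claim}

\begin{proof}
The first assertion is trivial for $r=1$. For $r\ge2$, the stage did not end in
round $r-1$, so the lattice points of $(n+1)(K_{r-1}-K_{r-1})$ span $U$.
Normalize volume on $U$ and its translates so that the lattice $\Lambda\cap U$
has covolume one. The three facts give
\[
\N(K_{r-1})\le(d+1)!\,4^d(2/3)^{r-1}\vol\bigl((n+1)Q\bigr).
\]
By averaging over a fundamental domain, some translate of $(n+1)Q$ in $U$
contains at least $\vol((n+1)Q)$ lattice points. Subtracting one of these points
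from each of them shows that $\vol((n+1)Q)\le\N(Q)$.

For the second assertion, put $B:=(n+1)(K_r-K_r)$. Since
$Q'\subseteq\widehat K$, we have $(n+1)(Q'-Q')\subseteq(n+1)B$. Take a maximal
family of disjoint translates of $B/4$ with centers in $(n+1)B$. Comparison of
volumes shows that it has at most $(4n+5)^d$ members. The translates of $B/2$
with the same centers cover $(n+1)B$. Each of them contains at most
$|\Lambda\cap B|$ lattice points, because the difference of any two of its points
lies in $B$. Finally, $|\Lambda\cap B|=\N(K_r)\le\N(K_{r-1})$.
\end{proof}

The first assertion shows that every stage is finite. Let $N$ be the total number
of rounds. Multiplying the inequalities of Claim~\ref{cl:count} over the stages,
of which there are at most $n$, gives
\[
1\le\bigl[(n+1)!\,4^n(4n+5)^n\bigr]^n(2/3)^{N-n}\N(Q_0).
\]
Since $\N(Q_0)\le(1+4(n+1)R/h)^n$ and $h=\eps/(n\Delta)$, we conclude that
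$N=O(n\log(R\Delta/\eps)+n^2\log(2n))$. Together with Claim~\ref{cl:prox}, this
proves Theorem~\ref{thm:rounds}.\qed

\section{Proof of the lower bound in Theorem \ref{thm:tight}}\label{sec:lower}

By scaling, assume that $R=1$ and $\eps\le1/2$. We describe an adversary who
maintains a shrinking set of candidate equilibrium prices.
\begin{itemize}
\item Step 1: For each posted price, there is a type that is indifferent among
many bundles at that price but demands one fixed bundle at all remaining
candidates (Section~\ref{sec:lb1}).
\item Step 2: Perturbations of these types provide demand reports that remain
realizable after any small change (Section~\ref{sec:lb2}).
\item Step 3: Such reports can conceal a small group of buyers who place the
equilibrium near any chosen candidate (Section~\ref{sec:lb3}).
\end{itemize}
Adding a constant to a valuation does not affect demand, so we ignore the
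normalization $t_{\mathbf0}=0$.

\subsection{Candidate prices}\label{sec:lb1}

Let $m$ be the largest power of two with $6m\le n$, so that $m>n/12$. Let
$\mathsf H$ be a Hadamard matrix of order $m$: its entries are $\pm1$ and
$\mathsf H^{-1}=\mathsf H^\top/m$. \citet{AlonVu1997} prove that the largest
possible absolute value of an entry of the inverse of an invertible $m\times m$
zero--one matrix is $m^{(1/2+o(1))m}$. For $n_0$ large, we therefore have
$m\ge16$, and there are an invertible $W\in\{0,1\}^{m\times m}$ and a vector
$\omega\in\R^m$ with
\[
\|\omega\|_\infty=1,\qquad\|W\omega\|_\infty\le\gamma:=m^{-m/3};
\]
take for $\omega$ a normalized column of $W^{-1}$. Put
\[
\theta:=1-\frac8m,\qquad
\bar k:=\Bigl\lfloor\frac m{16}\ln\frac1{32\eps\gamma}\Bigr\rfloor.
\]
For $n_0$ large, $\bar k\ge c(n\log(1/\eps)+n^2\log n)$ with an absolute constant
$c>0$. Since $\exp(-16/m)\le\theta\le\exp(-8/m)$,
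\begin{equation}\label{eq:theta}
\theta^m\le1/4\qquad\text{and}\qquad
4\eps\gamma\le\theta^k/8\quad\text{for }k\le\bar k.
\end{equation}
We will show that no accurate rule always stops within $\bar k$ rounds.

Arrange $6m$ of the goods in $3m$ pairs, and call the others \textbf{spare}. For
$y\in\R^{3m}$, let $q(y)\in\R^n$ be the price at which both goods in pair $i$
cost $y_i$ and all spare goods cost zero. Write $y=(y^1,y^2,y^3)$ in three blocks
of length $m$. After $k$ rounds, the set of candidates is
$\mathcal R_k:=q(Y_k)$, where
\[
Y_k:=\{y:\mathsf Hy^1\in B_k^1,\ \mathsf Hy^2\in B_k^2,\
y^3\in\{-2\eps\omega,2\eps\omega\}\}.
\]
Here $B_k^1$ and $B_k^2$ are products of closed intervals whose lengths are
$\theta^{k+1},\dots,\theta^{k+m}$ in some order. Initially, both boxes equal
$\prod_{j=1}^m[0,\theta^j]$, so $\mathcal R_0\subseteq[-1,1]^n$. Each
$\mathcal R_k$ is compact and contains two prices at distance $4\eps$ in the
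supremum norm.

\begin{claim}\label{cl:type}
Let $1\le k\le\bar k$. Given $\mathcal R_{k-1}$ and any $p^k\in\R^n$, one can
choose $\mathcal R_k\subseteq\mathcal R_{k-1}$ of the above form and a valuation
$t^k$ such that $D(p^k,t^k)$ affinely spans $\R^n$, while $D(q,t^k)$ is the same
singleton for all $q\in\mathcal R_k$.
\end{claim}

\begin{proof}
Write $p:=p^k$, and let $\bar p\in\R^{3m}$ list the average prices of the pairs.
For $b\in\{1,2\}$, let the $j$th side of $B_{k-1}^b$ be the one of length
$\theta^k$. One of its endpoints is at distance at least $\theta^k/2$ from
$(\mathsf H\bar p^b)_j$. Obtain $B_k^b$ by replacing this side with the
subinterval of length $\theta^{k+m}\le\theta^k/4$ at that endpoint. Let
$a^b\in\{-1,0,1\}^{3m}$ be plus or minus the $j$th row of $\mathsf H$ on block
$b$ and zero elsewhere. For the appropriate sign,
\begin{equation}\label{eq:margin}
a^b\cdot(y-\bar p)\ge\theta^k/4\qquad\text{for all }y\in Y_k.
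\end{equation}

Each coordinate of $y^1$ and $y^2$ varies over $Y_k$ by at most
$\frac1m\sum_{j\ge1}\theta^{k+j}\le\theta^k/8$. By \eqref{eq:theta}, so does each
coordinate of $Wy^3$. Let $w$ be a row of the invertible block-diagonal matrix
$\operatorname{diag}(I_m,I_m,W)$. Change its sign, if necessary, so that
$w\cdot(y-\bar p)\ge0$ at some point of $Y_k$. Then
$w\cdot(y-\bar p)\ge-\theta^k/8$ throughout $Y_k$. Form the vector $a^2+w$ if $w$
is supported on block~1, and the vector $a^1+w$ otherwise. Let $\mathcal V$
consist of these $3m$ vectors together with $a^1$ and $a^2$. Then
$\mathcal V\subseteq\{-1,0,1\}^{3m}$ spans $\R^{3m}$, and by \eqref{eq:margin},
\[
v\cdot(y-\bar p)>0\qquad\text{for all }v\in\mathcal V,\ y\in Y_k.
\]

We next realize these vectors as changes to a single bundle. Label the goods in
pair $i$ as $i^-$ and $i^+$ so that $p_{i^-}\le p_{i^+}$. Let $x^\circ$ be the
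bundle consisting of all goods $i^+$ and all spare goods $g$ with $p_g>0$. For
$v\in\mathcal V$, put
\[
\hat v:=\sum_{i:v_i=1}\chi_{i^-}-\sum_{i:v_i=-1}\chi_{i^+}.
\]
Then $x^\circ+\hat v\in X$, and
$\hat v\cdot(q(y)-p)\ge v\cdot(y-\bar p)>0$ on $Y_k$. Let $\mathcal F$ consist of
the vectors $\chi_{i^-}-\chi_{i^+}$ for the pairs and the vectors
$(1-2x_g^\circ)\chi_g$ for the spare goods. Every $f\in\mathcal F$ satisfies
$f\cdot(q(y)-p)\ge0$. Choose $a_f\in\{a^1,a^2\}$ so that $\hat a_f$ and $f$ have
disjoint supports, and define
\[
S:=\{x^\circ\}\cup\{x^\circ+\hat v:v\in\mathcal V\}
\cup\{x^\circ+\hat a_f+f:f\in\mathcal F\}\subseteq X.
\]
By construction,
\begin{equation}\label{eq:strict}
(x-x^\circ)\cdot(q-p)>0\qquad
\text{for all }x\in S\setminus\{x^\circ\},\ q\in\mathcal R_k.
\end{equation}
Consider the linear map $\R^n\to\R^{3m}$ that adds the two coordinates of each
pair and discards the spare goods. Its kernel is spanned by $\mathcal F$, and it
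sends $\hat v$ to $v$. The span of $S-x^\circ$ contains $\mathcal F$ and all
$\hat v$, and is therefore $\R^n$.

Finally, put $t_x^k:=p\cdot x$ for $x\in S$ and $t_x^k:=p\cdot x-M$ for
$x\notin S$, where $M>0$. Then $D(p,t^k)=S$. If $M$ is large enough,
\eqref{eq:strict} and the boundedness of $\mathcal R_k$ give
$D(q,t^k)=\{x^\circ\}$ for all $q\in\mathcal R_k$.
\end{proof}

\subsection{Demand reports}\label{sec:lb2}

If the rule repeats a price, the adversary repeats the report and does not count
the round. We may thus take $p^1,\dots,p^k$ to be distinct. Choose $\mathcal R_j$
and $t^j$ successively by Claim~\ref{cl:type}.

Let $\Theta_k$ be the set of valuations $t$ that demand a unique bundle $x^i(t)$
at $p^i$ for each $1\le i\le k$, and one and the same unique bundle $x^0(t)$ at
all prices in $\mathcal R_k$. Since $\mathcal R_k$ is compact, each of these
strict choices survives a small perturbation of $t$. Define the polytope
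\[
C_k:=\operatorname{conv}\{(x^0(t),x^1(t),\dots,x^k(t)):t\in\Theta_k\}
\subseteq\R^{n(k+1)}.
\]
A type that strongly prefers one bundle to all others demands it at all these
prices. Hence every bundle occurs as $x^0(t)$, and $C_0=[0,1]^n$.

\begin{claim}\label{cl:full}
The polytope $C_k$ has nonempty interior.
\end{claim}

\begin{proof}
Suppose that $\sum_{i=0}^kw^i\cdot x^i(t)$ is constant on $\Theta_k$. We must
show that every $w^i$ vanishes. Fix $1\le j\le k$, and put $D_i:=D(p^i,t^j)$ for
$1\le i\le k$. If $D_j\subseteq D_i$, then $p^i-p^j$ is orthogonal to all
differences of members of $D_j$. These differences span $\R^n$, so $i=j$.

Given a linear order on $X$, add to $t^j$ small bonuses that increase strictly
along the order. The resulting type selects the highest member of $D_i$ at each
$p^i$. It belongs to $\Theta_k$, because $\mathcal R_k\subseteq\mathcal R_j$, and
its bundle $x^0$ does not depend on the order.

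Take distinct $x,x'\in D_j$ and a set $E\subseteq D_j\setminus\{x,x'\}$. Consider
an order that places the members of $E$ at the top, followed by $x$ and then
$x'$. Interchanging $x$ and $x'$ changes the selection from $D_i$ exactly when
$x,x'\in D_i$ and $E\cap D_i=\emptyset$. Subtracting the relations for the two
orders gives
\[
\sum_{\substack{1\le i\le k:\ x,x'\in D_i,\\E\cap D_i=\emptyset}}
w^i\cdot(x-x')=0.
\]
Multiply by $(-1)^{|E|}$ and sum over $E$. An index $i$ with $x,x'\in D_i$
receives the coefficient $\sum_{E\subseteq D_j\setminus D_i}(-1)^{|E|}$, which is
one if $D_j\subseteq D_i$ and zero otherwise. Thus $w^j\cdot(x-x')=0$. Since $x$
and $x'$ were arbitrary, $w^j=0$.

It follows that $w^0\cdot x^0(t)$ is constant on $\Theta_k$. Every bundle occurs
as $x^0(t)$, so $w^0=0$.
\end{proof}

\begin{claim}\label{cl:report}
The adversary can report aggregate demands $d^1,d^2,\dots$ so that
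$(s,d^1,\dots,d^k)$ lies in the interior of $C_k$ after each round
$k\le\bar k$.
\end{claim}

\begin{proof}
For $k=0$, this is the assumption $s\in(0,1)^n$. Any type in $\Theta_{k-1}$ can
be perturbed to break its ties at $p^k$ without changing $x^0,\dots,x^{k-1}$.
Hence the projection of $C_k$ onto its first $k$ blocks contains $C_{k-1}$, and
it has $(s,d^1,\dots,d^{k-1})$ as an interior point. A linear map sends the
relative interior of a convex set onto the relative interior of its image. By
Claim~\ref{cl:full}, a suitable $d^k$ exists.
\end{proof}

\subsection{Two markets with the same reports}\label{sec:lb3}

Let the rule observe the excess demands $d^i-s$ until it stops or has posted
$\bar k$ distinct prices. Let $k\le\bar k$ be the number of distinct prices
posted.

\begin{claim}\label{cl:market}
For every $q\in\mathcal R_k$, there is a market with finitely many types in which
each type demands a unique bundle at each $p^i$, aggregate demand at $p^i$ is
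$d^i$, $q\in P^*$, and $\|p-q\|_\infty<\eps$ for all $p\in P^*$.
\end{claim}

\begin{proof}
Choose $\delta\in(0,\eps)$ with $p_g^i\ne q_g\pm\delta$ for all $i$ and $g$. The
additive valuations $t_x^\pm:=\sum_g(q_g\pm\delta)x_g$ have unique demands at
$q,p^1,\dots,p^k$. Let $\xi\in\R^{n(k+1)}$ list the average demand of these two
types at these prices. By Claim~\ref{cl:report}, for small $\beta>0$ there is
$\zeta\in C_k$ with
\[
(s,d^1,\dots,d^k)=\beta\xi+(1-\beta)\zeta.
\]
Give each of $t^+$ and $t^-$ mass $\beta/2$. Distribute the remaining mass over
finitely many types in $\Theta_k$ according to a convex representation of
$\zeta$. This market has demand $d^i$ at $p^i$ and demand $s$ at $q$, so
$q\in P^*$. In the equilibrium at $q$, type $t^+$ receives every good and type
$t^-$ receives none. Every $p\in P^*$ supports this allocation, and hence
$q_g-\delta\le p_g\le q_g+\delta$ for every $g$.
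\end{proof}

Apply Claim~\ref{cl:market} to two candidates at distance $4\eps$. Both markets
have an equilibrium price in $[-1,1]^n$, and they generate the same observations.
Any equilibrium price of one is more than $2\eps$ away from any equilibrium price
of the other. A rule that stops within $\bar k$ rounds announces the same price
in both markets and is therefore inaccurate in at least one of them. Thus
$N^*>\bar k$.\qed

\begin{thebibliography}{99}

\bibitem[Alon and V\~u(1997)]{AlonVu1997}
Alon, N., and V.~H. V\~u (1997). Anti-Hadamard matrices, coin weighing, threshold
gates, and indecomposable hypergraphs. \emph{Journal of Combinatorial Theory,
Series A} 79, 133--160.

\bibitem[Ausubel(2006)]{Ausubel2006}
Ausubel, L.~M. (2006). An efficient dynamic auction for heterogeneous
commodities. \emph{American Economic Review} 96, 602--629.

\bibitem[Azevedo et~al.(2013)]{AWW2013}
Azevedo, E.~M., E.~G. Weyl, and A. White (2013). Walrasian equilibrium in large,
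quasilinear markets. \emph{Theoretical Economics} 8, 281--290.

\bibitem[Baldwin and Klemperer(2019)]{BK2019}
Baldwin, E., and P. Klemperer (2019). Understanding preferences: ``demand
types'', and the existence of equilibrium with indivisibilities.
\emph{Econometrica} 87, 867--932.

\bibitem[Blichfeldt(1921)]{Blichfeldt1921}
Blichfeldt, H.~F. (1921). Notes on geometry of numbers. \emph{Bulletin of the
American Mathematical Society} 27.

\bibitem[Block and Marschak(1960)]{BM1960}
Block, H.~D., and J. Marschak (1960). Random orderings and stochastic theories of
responses. In \emph{Contributions to Probability and Statistics}. Stanford
University Press.

\bibitem[Cook et~al.(1986)]{CGST1986}
Cook, W., A.~M.~H. Gerards, A. Schrijver, and \'E. Tardos (1986). Sensitivity
theorems in integer linear programming. \emph{Mathematical Programming} 34,
251--264.

\bibitem[Finster et~al.(2026)]{FGLT2026}
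Finster, S., P.~W. Goldberg, E. Lock, and M. Tullii (2026). Decentralized
dynamics in trading networks. arXiv:2602.20868.

\bibitem[Frank and Tardos(1987)]{FT1987}
Frank, A., and \'E. Tardos (1987). An application of simultaneous Diophantine
approximation in combinatorial optimization. \emph{Combinatorica} 7, 49--65.

\bibitem[Fujishige and Yang(2025)]{FY2025}
Fujishige, S., and Z. Yang (2025). A universal dynamic auction for unimodular
demand types: an efficient auction design for various kinds of indivisible
commodities. \emph{Mathematics of Operations Research}.

\bibitem[Goffin(1977)]{Goffin1977}
Goffin, J.-L. (1977). On convergence rates of subgradient optimization methods.
\emph{Mathematical Programming} 13, 329--347.

\bibitem[Gr\"otschel et~al.(1988)]{GLS1988}
Gr\"otschel, M., L. Lov\'asz, and A. Schrijver (1988). \emph{Geometric Algorithms
and Combinatorial Optimization}. Springer.

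\bibitem[Gr\"unbaum(1960)]{Grunbaum1960}
Gr\"unbaum, B. (1960). Partitions of mass-distributions and of convex bodies by
hyperplanes. \emph{Pacific Journal of Mathematics} 10, 1257--1261.

\bibitem[Hochbaum and Shanthikumar(1990)]{HS1990}
Hochbaum, D.~S., and J.~G. Shanthikumar (1990). Convex separable optimization is
not much harder than linear optimization. \emph{Journal of the ACM} 37, 843--862.

\bibitem[Jiang(2022)]{Jiang2022}
Jiang, H. (2022). Minimizing convex functions with rational minimizers.
\emph{Journal of the ACM} 70(1).

\bibitem[Jiang et~al.(2020)]{JLSW2020}
Jiang, H., Y.~T. Lee, Z. Song, and S.~C. Wong (2020). An improved cutting plane
method for convex optimization, convex-concave games and its applications.
arXiv:2004.04250.

\bibitem[Kitagawa et~al.(2019)]{KMT2019}
Kitagawa, J., Q. M\'erigot, and B. Thibert (2019). Convergence of a Newton
algorithm for semi-discrete optimal transport. \emph{Journal of the European
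Mathematical Society} 21, 2603--2651.

\bibitem[Murota(2003)]{Murota2003}
Murota, K. (2003). \emph{Discrete Convex Analysis}. SIAM.

\bibitem[Murota et~al.(2004)]{MSW2004}
Murota, K., H. Saito, and R. Weismantel (2004). Optimality criterion for a class
of nonlinear integer programs. \emph{Operations Research Letters} 32, 468--472.

\bibitem[Nemirovski et~al.(2010)]{NOR2010}
Nemirovski, A., S. Onn, and U.~G. Rothblum (2010). Accuracy certificates for
computational problems with convex structure. \emph{Mathematics of Operations
Research} 35, 52--78.

\bibitem[Nemirovski and Yudin(1983)]{NY1983}
Nemirovski, A., and D. Yudin (1983). \emph{Problem Complexity and Method
Efficiency in Optimization}. Wiley.

\bibitem[Paes~Leme and Wong(2020)]{PLW2020}
Paes Leme, R., and S.~C. Wong (2020). Computing Walrasian equilibria: fast
algorithms and structural properties. \emph{Mathematical Programming} 179,
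343--384. arXiv:1511.04032.

\bibitem[Rogers and Shephard(1957)]{RS1957}
Rogers, C.~A., and G.~C. Shephard (1957). The difference body of a convex body.
\emph{Archiv der Mathematik} 8, 220--233.

\bibitem[Yokote(2026)]{Yokote2026}
Yokote, K. (2026). Constrained optimal transport with applications to large
matching markets. arXiv preprint.

\end{thebibliography}
\end{document}
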